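\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lp}{\lessapprox}
\newcommand{\nlo}{\underline{\nu}}
\newcommand{\nup}{\overline{\nu}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\title[Randomized two-sided estimates for elliptic optimal control]{Randomized two-sided cost estimates for elliptic optimal control problems with measurable coefficients, uniformly as the control cost vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the work needed to enclose the optimal cost of a box-constrained elliptic optimal control problem in an interval of length $\eps$. The domain is a Lipschitz polyhedron in two or three dimensions, the data are bounded, and the control bounds and the desired control are piecewise constant. The diffusion coefficient is only measurable, with known positive bounds. We construct a randomized algorithm which samples the data and, with probability at least $1-\eps$, returns such an enclosure and an $\eps$-optimal control after $\eps^{-2}\exp(C(\log\log(N/\eps))^2)$ operations. Here, $N$ is the number of elements of a uniform mesh that resolves the coefficient in $L^1$ up to a fixed power of $\eps$. The algorithm is not given $N$. The bound is uniform in the cost parameter down to $\lambda=0$, and needs neither scale separation nor an assumption on the active set. The exponent $2$ is optimal. In three dimensions, it is smaller than the exponent needed for solving the state equation once with accuracy $\eps$.
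\end{abstract}

\maketitle

\section{Introduction}

Functional type a posteriori estimates bound the error of an arbitrary conforming approximation without mesh-dependent constants, see Repin \cite{Repin}. For distributed elliptic optimal control problems, Gaevskaya, Hoppe and Repin \cite{GHR} derived majorants of the cost functional. Wolfmayr \cite{W} added minorants, and showed that the gap between the two bounds controls the error in the state and the control. Her estimates only require the diffusion coefficient $\nu$ to be measurable, bounded and uniformly positive. They are sharp, in the sense that the gap can be made smaller than any $\eps>0$. Sharpness does not say how much work this takes. In this generality, there are two obstacles.

The first one is the coefficient. Finite elements may converge arbitrarily slowly \cite{BO}. Multiscale methods \cite{MP,Owhadi}, which have been applied to control constrained problems in \cite{BGS}, restore the convergence, but they process all $N$ elements of a mesh that resolves $\nu$. Work sublinear in $N$ has been obtained under scale separation \cite{EE}, for independent random coefficients \cite{Mourrat}, and, for general linear problems, on quantum computers \cite{DP,BDP}. For fixed smooth coefficients, the randomized complexity of elliptic equations was studied by Heinrich \cite{Heinrich}.

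The second obstacle is the cost parameter $\lambda$. In the standard estimates, including the minorant of \cite{W}, an error $e$ in the adjoint state contributes $\|e\|^2/\lambda$ to the gap. For $\lambda=0$, the contribution is of first order in $e$. Better estimates are usually derived from a condition on the measure of the set where the adjoint state is small \cite{DH,WW}, which excludes singular controls. Without such a condition, one seems to need the adjoint state with accuracy $\eps$. But for a rough coefficient in three dimensions, solving a single elliptic equation with this accuracy takes at least of the order of $\eps^{-3}$ evaluations of $\nu$, see Theorem~\ref{thm:lower}.

In this work, we overcome both obstacles together. We assume a polyhedral domain, bounded data, and piecewise constant control bounds and desired control. Then the gap can be closed to $\eps$, with high probability, in $\eps^{-2}\exp(C(\log\log(N/\eps))^2)$ operations, uniformly down to $\lambda=0$. If $N$ is bounded by a power of $1/\eps$, this is $\eps^{-2-o(1)}$, essentially the work for computing the mean value of $\nu$ by the Monte Carlo method. No finest scale of $\nu$ has to be known, since the resolution is determined a posteriori. The bounds hold with high probability and not with certainty, and we show that this cannot be avoided.

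Our main observation is that the cost functional grows quadratically with the weight $\lambda+|p|$, where $p$ is the optimal adjoint state, and that the square root of this weight is bounded in $H^1(\Omega)$ up to a logarithm. We compute the adjoint state by a multilevel scheme whose leading errors are proportional to the \emph{local oscillation} of $p$. Such errors affect the cost only to second order in the mesh size, whatever the active set looks like.

Several tools are borrowed. The two expansions of the cost functional are those of \cite{W}, and logarithmic test functions go back to Moser \cite{Moser}. Localizing a Green's operator by penalizing local averages is an idea from the renormalization group \cite{Balaban}, and is closely related to \cite{MP,Owhadi}. The auxiliary sampling estimate for the linear equation is proved in full. It combines the BPX preconditioner \cite{BPX}, which also underlies \cite{DP}, with sampled Neumann series \cite{FL}, random pruning of trees \cite{Knuth} and the multilevel Monte Carlo method of Heinrich and Giles, see \cite{Giles}.

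Section~\ref{sec:problem} states the problem and the main theorem. The weighted estimates are derived in Section~\ref{sec:weight}, and the multilevel scheme in Section~\ref{sec:scheme}. Section~\ref{sec:bounds} reduces the main theorem to the computation of certain local quantities. These are sampled on a finite element mesh in Section~\ref{sec:sampling}, and the mesh is selected a posteriori in Section~\ref{sec:apost}. Lower bounds for the work follow in Section~\ref{sec:lower}, and conclusions in Section~\ref{sec:concl}.

\section{The Elliptic Optimal Control Problem}\label{sec:problem}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron with boundary $\Gamma$ and a conforming simplicial mesh $\T_0$. Uniform refinement, which splits each element into $2^d$ children, gives conforming, uniformly shape regular meshes $\T_j$ with element diameters comparable to $h_j:=2^{-j}$. Let $V_j\subset V:=H^1_0(\Omega)$ be the space of continuous, piecewise linear functions on $\T_j$, and let $\Pi_j$ be the $L^2$-projection onto the piecewise constants. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. Functions are extended by zero outside $\Omega$.

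The problem is to minimize
\begin{align*}
 \J(v):=\frac12\|y(v)-y_d\|^2+\frac\lambda2\|v-u_d\|^2
 \qquad\text{over}\qquad \Uad:=\{v\in L^2(\Omega):u_a\le v\le u_b\},
\end{align*}
where $y(v):=S(f+v)$, and $Sg\in V$ is defined by
\begin{align*}
 a(Sg,w):=(\nu\nabla Sg,\nabla w)=(g,w)\qquad\forall\,w\in V.
\end{align*}
Given constants $0<\nlo\le\nup$ and $D\ge1$, we assume the following.
\begin{itemize}
\item[(A)] The functions $\nu$, $f$ and $y_d$ are measurable, and $\nlo\le\nu\le\nup$. The functions $u_a\le u_b$ and $u_d$ are constant on each element of $\T_0$. Moreover, $|f|,|y_d|,|u_a|,|u_b|,|u_d|\le D$ and $0\le\lambda\le D$.
\end{itemize}
Positive constants $C$, $c$, and those hidden in $\lesssim$ and $\simeq$, depend only on the mesh family, $\nlo$, $\nup$ and $D$. By the theorems of Stampacchia \cite{Stampacchia} and of Meyers, in the version of \cite{Groeger}, there is a constant $\vartheta>0$ with
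\begin{align}\label{eq:reg}
 \|Sg\|_{L^\infty(\Omega)}+\|\nabla Sg\|_{L^{2+\vartheta}(\Omega)}\lesssim\|g\|.
\end{align}

There is a unique optimal control $u$, also for $\lambda=0$. Put $y:=y(u)$, $p:=S(y-y_d)$ and $\mu:=p+\lambda(u-u_d)$. Then $\mu(v-u)\ge0$ almost everywhere for every $v\in\Uad$, see \cite{Troeltzsch}. Expanding the squares as in \cite{W}, we get
\begin{align}
 E(v):=\J(v)-\J(u)&=\frac12\|y(v)-y\|^2+E_0(v),\qquad E_0(v):=(\mu,v-u)+\frac\lambda2\|v-u\|^2,\label{eq:excess}\\
 \J(v)&=\frac12\|\eta-y_d\|^2+(y(v)-\eta,\eta-y_d)+\frac\lambda2\|v-u_d\|^2+\frac12\|y(v)-\eta\|^2\label{eq:expand}
\end{align}
for all $v\in\Uad$ and $\eta\in L^2(\Omega)$.

\subsection*{The main result}
An \emph{operation} is an arithmetic operation or comparison with real numbers, a memory access, the generation of a uniform random number, or the evaluation of one of the data at a point.

\begin{theorem}\label{thm:main}
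There are constants $C,\kappa>0$ and a randomized algorithm, all depending only on the mesh family, $\nlo$, $\nup$ and $D$, with the following property. Let the data satisfy \emph{(A)}, let $0<\eps\le1/4$, and let
\begin{align}\label{eq:N}
 N:=\#\T_{n_\nu},\qquad n_\nu:=\min\{n\ge0:\|\nu-\Pi_n\nu\|_{L^1(\Omega)}\le\eps^\kappa\}.
\end{align}
The algorithm is given $\eps$, $\lambda$ and access to point values of the data, but not $N$. With probability at least $1-\eps$, it stops after at most
\begin{align*}
 \eps^{-2}\,\mathcal{W},\qquad \mathcal{W}:=\exp\big(C(\log\log(N/\eps))^2\big),
\end{align*}
operations and returns a piecewise constant control $v\in\Uad$ and numbers $\J^\ominus$, $\J^\oplus$ with
\begin{align*}
 \J^\ominus\le\J(u)\le\J(v)\le\J^\oplus\le\J^\ominus+\eps.
\end{align*}
In this case, $\frac12\|y(u)-y(v)\|^2+\frac\lambda2\|u-v\|^2\le\eps$.
\end{theorem}

The last assertion follows from \eqref{eq:excess}. The number $N$ is finite for every measurable $\nu$. If $\nu$ is piecewise constant on $\T_n$, then $N\le\#\T_n$. If $\nu$ has bounded variation, then $N\lesssim(1+\eps^{-\kappa}|\nu|_{BV})^d$.

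Throughout, we put
\begin{align*}
 \ell:=\lceil\log_2(1/\eps)\rceil,\qquad k:=\lceil\ell/2\rceil,\qquad H:=h_k\simeq\sqrt\eps.
\end{align*}
We write $A\lp B$ for $A\le C\Lambda^CB$, where $\Lambda=\ell$ in Sections~\ref{sec:weight} and~\ref{sec:bounds}, and $\Lambda$ is specified in the other sections. It suffices to prove Theorem~\ref{thm:main} for small $\eps$ and with a gap $C\ell^C\eps$. Indeed, we may then divide $\eps$ by a large constant and a power of $\ell$, and enlarge $C$ and $\kappa$. Replacing $\lambda$ by $\max\{\lambda,\eps\}$ changes $\J$ on $\Uad$ by at most $C\eps$. Hence, in the proof, we may assume that $\lambda\ge\eps$.

\section{Weighted Estimates for the Cost Functional}\label{sec:weight}

We introduce the weight and the signed square root
\begin{align*}
 \rho:=\sqrt{\lambda+|p|},\qquad \sigma:=\operatorname{sign}(p)\,(\rho-\sqrt\lambda).
\end{align*}
They occur only in the analysis and are never computed.

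\begin{lemma}\label{lem:growth}
We have $\|\rho(v-u)\|^2\lesssim E_0(v)$ for all $v\in\Uad$. Moreover, $\sigma\in V$ and $\|\nabla\sigma\|^2\lesssim\ell$.
\end{lemma}
\begin{proof}
Let $w=v-u$. Then $\mu w=|\mu||w|$, $|w|\le2D$ and $|p|\le|\mu|+2D\lambda$. Therefore, $\rho^2w^2\le2D\mu w+(1+2D)\lambda w^2$, which gives the first estimate. Next, we test the adjoint equation with $\operatorname{sign}(p)\log(1+|p|/\lambda)\in V$. By \eqref{eq:reg} and $\lambda\ge\eps$,
\begin{equation*}
 4\nlo\|\nabla\sigma\|^2\le\int_\Omega\frac{\nu|\nabla p|^2}{\lambda+|p|}\,dx
 \le\|y-y_d\|_{L^1(\Omega)}\log\big(1+\|p\|_{L^\infty(\Omega)}/\lambda\big)\lesssim\ell.\qedhere
\end{equation*}
\end{proof}

The next lemma takes the place of a structural assumption on the active set.

\begin{lemma}\label{lem:osc}
For every ball $B\subset\mathbb{R}^d$, there is a number $p_B$ such that the following holds. Let $j\ge0$, and let $B_K\supset K$ be a ball of radius $\lp h_j$ for each $K\in\T_j$. If $w\in L^\infty(\Omega)$ and $|w|\le2D$, then
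\begin{align*}
 \sum_{K\in\T_j}\Big(\int_{B_K}|w|\,|p-p_{B_K}|\,dx+|B_K|^{-1/2}\|w\|_{B_K}\|p-p_{B_K}\|_{L^1(B_K)}\Big)\lp h_j\big(\|\rho w\|+h_j\big).
\end{align*}
\end{lemma}
\begin{proof}
The map $t\mapsto\operatorname{sign}(t)(\sqrt{\lambda+|t|}-\sqrt\lambda)$ is a bijection of $\mathbb{R}$ with derivative $1/(2\sqrt{\lambda+|t|})$. Let $\sigma_B$ be the mean value of $\sigma$ on $B$, let $p_B$ be its preimage, and put $\rho_B=\sqrt{\lambda+|p_B|}$. Then $|\rho-\rho_B|\le|\sigma-\sigma_B|$ and
\begin{align*}
 |p-p_B|\le2|\sigma-\sigma_B|\max\{\rho,\rho_B\}\le2|\sigma-\sigma_B|\big(\min\{\rho,\rho_B\}+|\sigma-\sigma_B|\big),
\end{align*}
where $\rho=\sqrt\lambda$ outside $\Omega$. With $\gamma_B=\|\sigma-\sigma_B\|_B$, we obtain
\begin{gather*}
 \int_B|w||p-p_B|\,dx\le2\gamma_B(\|\rho w\|_B+2D\gamma_B),\qquad
 \|p-p_B\|_{L^1(B)}\le2\gamma_B(\rho_B|B|^{1/2}+\gamma_B),\\
 \rho_B\|w\|_B\le\|\rho w\|_B+2D\gamma_B.
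\end{gather*}
Since also $|B|^{-1/2}\|w\|_B\le2D$, the summand for $B=B_K$ is $\lesssim\gamma_B(\|\rho w\|_B+\gamma_B)$. Poincar\'e's inequality gives $\gamma_B\lp h_j\|\nabla\sigma\|_B$, and each point lies in $\lp1$ of the balls. The Cauchy--Schwarz inequality and Lemma~\ref{lem:growth} complete the proof.
\end{proof}

As a first consequence, the control does not have to resolve the coefficient.

\begin{proposition}\label{prop:coarse}
We have $\Pi_ku\in\Uad$ and $E(\Pi_ku)\lp H^2$.
\end{proposition}
\begin{proof}
Admissibility follows from (A). The function $w=\Pi_ku-u$ has mean value zero on every $K\in\T_k$, so that $\|Sw\|\lesssim H$. Since $\|\Pi_ku-u_d\|\le\|u-u_d\|$, Lemmas~\ref{lem:osc} and~\ref{lem:growth} yield
\begin{align*}
 E_0(\Pi_ku)\le(p,w)=\sum_{K\in\T_k}\int_K(p-p_{B_K})\,w\,dx\lp H\big(E_0(\Pi_ku)^{1/2}+H\big).
\end{align*}
Thus $E_0(\Pi_ku)\lp H^2$, and \eqref{eq:excess} gives the result.
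\end{proof}

\section{A Multilevel Scheme for the State and the Adjoint State}\label{sec:scheme}

In this section, $X$ is either $V$ or $V_L$, and $\Lambda$ is a sufficiently large integer. All levels are at most $\Lambda$, and at most $L$ if $X=V_L$. We use a radius $R=C_R\Lambda$. Errors of size $2^{C\Lambda}e^{-cR}$ are called \emph{negligible}. We fix $C_R$ so large that those occurring below are smaller than $2^{-10\Lambda}$.

\subsection*{Local responses}
Let $\Nd_j$ be the set of interior vertices of $\T_j$, where vertices of different levels are regarded as different. Let $e_z$, $z\in\Nd_j$, be the nodal basis of $V_j$. For $z\in\Nd_j$, choose an element of $\T_j$ with vertex $z$. Let $\psi_z$ be affine on this element and zero elsewhere, with $(\psi_z,w)=w(z)$ for all affine $w$. Then $|\psi_z|\lesssim h_j^{-d}$. The operator $I_jw:=\sum_{z\in\Nd_j}(\psi_z,w)e_z$ is an $L^2$-stable projection onto $V_j$ of Scott--Zhang type \cite{SZ}, with the standard estimate
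\begin{align}\label{eq:interp}
 h_j^{-1}\|w-I_jw\|+\|\nabla I_jw\|\lesssim\|\nabla w\|\qquad\forall\,w\in V.
\end{align}
We define $M_0:=0$,
\begin{align*}
 M_jw:=h_j^{d-2}\sum_{z\in\Nd_j}(\psi_z,w)\psi_z\quad(j\ge1),\qquad a_j(w,w'):=a(w,w')+(M_jw,w').
\end{align*}
Then $M_jI_j=M_j$. By \eqref{eq:interp}, and by the Friedrichs inequality for $j=0$,
\begin{align*}
 a_j(w,w)\simeq\|w\|_{(j)}^2:=\|\nabla w\|^2+h_j^{-2}\|w\|^2\qquad\forall\,w\in V.
\end{align*}
Let $G_jg\in X$ solve $a_j(G_jg,w)=(g,w)$ for all $w\in X$. Then $\|G_jg\|_{(j)}\lesssim h_j\|g\|$, and $G_0=S$ if $X=V$.

A \emph{local load} of level $j$ is a measurable function $\chi$ with $|\chi|\le1$ that vanishes outside one element of $\T_j$. A \emph{response} of level $j$ is a number
\begin{align*}
 q_j(\chi,\chi'):=h_j^{-d-2}(\chi,G_j\chi'),
\end{align*}
where $\chi$ and $\chi'$ are local loads of level $j$.

\begin{lemma}\label{lem:decay}
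Let $A$ be a union of elements of $\T_j$, and let $\phi\in X$ satisfy $a_j(\phi,w)=0$ for all $w\in X$ that vanish on $A$. Then, for $\omega\subset\Omega$, the norm restricted to $\omega$ satisfies
\begin{align*}
 \|\phi\|_{(j),\omega}\lesssim e^{-c\dist(\omega,A)/h_j}\|\phi\|_{(j)}.
\end{align*}
In particular, $|q_j(\chi,\chi')|\lesssim e^{-c\dist(\supp\chi,\supp\chi')/h_j}$.
\end{lemma}
\begin{proof}
Let $\omega_0$ consist of the elements not in $A$, and let $\omega_{n+1}$ consist of the elements that touch no element outside $\omega_n$. Let $\theta$ be continuous and piecewise linear on $\T_j$, equal to $0$ at the vertices of the elements outside $\omega_n$ and to $1$ at all other vertices. Take $w=\theta\phi$, or its nodal interpolant if $X=V_L$. Then $w=0$ outside $\omega_n$, $w=\phi$ on $\omega_{n+1}$, and $\|w\|_{(j),K}\lesssim\|\phi\|_{(j),K}$ for $K\in\T_j$. Since $a_j$ is a sum of contributions of the elements of $\T_j$,
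\begin{align*}
 \|\phi\|_{(j),\omega_{n+1}}^2\lesssim a_j(w,w)=a_j(w-\phi,w)\lesssim\|\phi\|_{(j),\omega_n}^2-\|\phi\|_{(j),\omega_{n+1}}^2.
\end{align*}
This gives geometric decay in $n$. For the last assertion, take $\phi=G_j\chi'$.
\end{proof}

\subsection*{The exact scheme}
Fix a level $i$ and two local loads $\chi,\chi'$ of this level, and put
\begin{align}\label{eq:F}
 F:=h_i^{-1-d/2}(\chi+\chi'),\qquad\phi:=G_iF,\qquad g:=F-M_i\phi.
\end{align}
Then $\|\phi\|_{(i)}\lesssim1$, and $\phi=G_j(M_j\phi+g)$ for all $j$. Hence, the functions $\phi_j:=I_j\phi$ satisfy
\begin{align}\label{eq:scheme}
 \phi_{j+1}=T_j\phi_j+b_j\quad(j\ge i),\qquad T_j:=I_{j+1}Q_j,\quad Q_j:=G_jM_j,\quad b_j:=I_{j+1}G_jg.
\end{align}
For $w\in X$, the function $Q_jw$ minimizes $a(w',w')+(M_j(w'-w),w'-w)$ over $w'\in X$. Thus, $a(Q_jw,Q_jw)\le a(w,w)$. Moreover, $a_j(w-Q_jw,\cdot)=a(w,\cdot)$ on $X$, so that $\|w-Q_jw\|_{(j)}\lesssim\|\nabla w\|$. Since $M_lI_l=M_l$, we have
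\begin{align*}
 P_{m,j}:=T_{m-1}\cdots T_j=I_mQ_{m-1}\cdots Q_j\qquad\text{on }V_j.
\end{align*}
Together with \eqref{eq:interp} and the inverse inequality, this gives, uniformly in $m\ge j$,
\begin{align}\label{eq:stab}
 \|\nabla P_{m,j}w\|\lesssim\|\nabla w\|,\qquad\|P_{m,j}w\|\lesssim\|w\|+h_j\|\nabla w\|\lesssim\|w\|\qquad\forall\,w\in V_j.
\end{align}

The matrix entries $t_j(z,z'):=(T_je_{z'})(z)$, $z\in\Nd_{j+1}$, $z'\in\Nd_j$, are bounded multiples of responses of level $j$. They almost reproduce constants:
\begin{align}\label{eq:const}
 1-\sum_{z'\in\Nd_j}t_j(z,z')\quad\text{is negligible if }\dist(z,\Gamma)>Rh_j.
\end{align}
To see this, apply Lemma~\ref{lem:decay} to $w-Q_jw$ with $w=\sum_{z'}e_{z'}$, where $A$ consists of the elements touching $\Gamma$. With $\beta_j:=h_j^2h_i^{-1-d/2}$, the decay of the responses also yields
\begin{align}\label{eq:sources}
 \beta_i^{-1}|\phi_i(x)|+h_i^{1+d/2}|g(x)|+\beta_j^{-1}|b_j(x)|\lesssim e^{-c\dist(x,\supp F)/h_i}\qquad(j\ge i).
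\end{align}

\subsection*{The inexact scheme}
Let tolerances $2^{-2\Lambda}\le\delta_i\le\delta_{i+1}\le\dots\le\Lambda^{-c_0}$ be given, where $c_0$ is a large constant. We use numbers $\tilde t_j(z,z')$, for $|z-z'|\le Rh_j$, and functions $\tilde\phi_i\in V_i$, $\tilde b_j\in V_{j+1}$ with
\begin{align}\label{eq:tol}
 |\tilde t_j(z,z')-t_j(z,z')|\lesssim\delta_j,\qquad|\tilde\phi_i-\phi_i|\lesssim\delta_i\beta_i,\qquad|\tilde b_j-b_j|\lesssim\delta_j\beta_j.
\end{align}
At vertices farther than $Rh_i$ from $\supp F$, we set $\tilde\phi_i$ and $\tilde b_j$ to zero. By \eqref{eq:sources}, this causes a negligible error. The remaining nodal values and the numbers $\tilde t_j(z,z')$ are called the \emph{entries} of the scheme.

Every entry with index $j$ is obtained from $\lp1$ responses of level $j$, computed with accuracy $\Lambda^{-C}\delta_j$. This is clear for $\tilde t_j$ and $\tilde\phi_i$. For $\tilde b_j(z)$, we replace $g$ in $(\psi_z,G_jg)$ by $\tilde g:=F-M_i\tilde\phi_i$, which causes an error $\lesssim\delta_i\beta_j$. We then split $\tilde g$ over the elements of $\T_j$, and drop the elements farther than $Rh_j$ from $z$.

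For $z\in\Nd_{j+1}$, let $\theta_z=1$ if $\dist(z,\Gamma)>Rh_j$, and $\theta_z=0$ otherwise. We define $\tilde T_j:V_j\to V_{j+1}$ and the inexact scheme by
\begin{align}\label{eq:inexact}
 (\tilde T_jw)(z):=\theta_zw(z)+\sum_{|z'-z|\le Rh_j}\tilde t_j(z,z')\big(w(z')-\theta_zw(z)\big),\qquad
 \tilde\phi_{j+1}:=\tilde T_j\tilde\phi_j+\tilde b_j.
\end{align}
Away from the boundary, $\tilde T_j$ reproduces constants exactly. Let $\tilde P_{m,j}:=\tilde T_{m-1}\cdots\tilde T_j$. The value of $\tilde P_{m,j}w$ at a point depends only on the nodal values of $w$ within distance $CRh_j$. In particular, all $\tilde\phi_j$ vanish at distance more than $CRh_i$ from $\supp F$. Subtracting \eqref{eq:scheme} from \eqref{eq:inexact}, we find
\begin{align}\label{eq:duhamel}
 \tilde\phi_m-\phi_m=\tilde P_{m,i}(\tilde\phi_i-\phi_i)+\sum_{j=i}^{m-1}\tilde P_{m,j+1}\big((\tilde T_j-T_j)I_j\phi+\tilde b_j-b_j\big).
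\end{align}

\begin{lemma}\label{lem:inexact}
Let $c_0$ be large enough, and let $w\in V_j$. Up to a negligible multiple of $\|w\|_{L^\infty(\Omega)}$,
\begin{align}\label{eq:local}
 |((\tilde T_j-T_j)w)(z)|\lp\delta_j\osc_{B(z,Rh_j)}w\qquad\forall\,z\in\Nd_{j+1},
\end{align}
where $\osc$ is the difference of maximum and minimum on the closed ball. Moreover,
\begin{align}\label{eq:pert}
 \|(\tilde T_j-T_j)w\|_{(j)}\lp\delta_j\|\nabla w\|,
\end{align}
the operators $\tilde P_{m,j}$ satisfy \eqref{eq:stab}, and
\begin{align}\label{eq:err}
 \|\nabla(\tilde\phi_m-\phi_m)\|\lp\delta_m,\qquad\|\tilde\phi_m-\phi_m\|\lp\max_{i\le j\le m}h_j\delta_j.
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:decay} and \eqref{eq:const}, formula \eqref{eq:inexact} with $t_j$ in place of $\tilde t_j$ gives $T_jw$ up to a negligible error. Each factor $w(z')-\theta_zw(z)$ is bounded by the oscillation, because the ball meets $\Gamma$ if $\theta_z=0$. This proves \eqref{eq:local}. If $B$ is a ball of radius $\lp h_j$ and $B^+$ is the union of the elements of $\T_j$ meeting it, then
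\begin{align}\label{eq:oscinv}
 \osc_Bw\lp h_j\|\nabla w\|_{L^\infty(B)}\lesssim h_j^{1-d/2}\|\nabla w\|_{B^+}.
\end{align}
Since $\|w'\|_{(j)}^2\lesssim h_j^{d-2}\sum_z|w'(z)|^2$ for $w'\in V_{j+1}$, we obtain \eqref{eq:pert}. Next,
\begin{align*}
 \tilde P_{m,j}=P_{m,j}+\sum_{l=j}^{m-1}P_{m,l+1}(\tilde T_l-T_l)\tilde P_{l,j}.
\end{align*}
For large $c_0$, induction over $m$ with \eqref{eq:stab} and \eqref{eq:pert} gives $\|\nabla\tilde P_{m,j}w\|\lesssim\|\nabla w\|$. The sum, applied to $w$, then has $L^2$-norm $\lesssim\sum_lh_l\|\nabla w\|\lesssim\|w\|$. Finally, \eqref{eq:sources} and \eqref{eq:tol} imply $\|\tilde\phi_i-\phi_i\|_{(i)}\lp\delta_i$ and $\|\tilde b_j-b_j\|_{(j)}\lp\delta_j$. Hence, \eqref{eq:err} follows from \eqref{eq:duhamel}.
\end{proof}

\section{Minorants and Majorants for the Optimal Cost}\label{sec:bounds}

In this section, $X=V$ and $\Lambda=\ell$. We deduce Theorem~\ref{thm:main} from the following result, which is proved in Sections~\ref{sec:sampling} and~\ref{sec:apost}. Whenever a response is computed, an evaluation of one of its two loads counts as one operation.

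\begin{theorem}\label{thm:response}
Let $\kappa$ be large enough, let $\eps$ be small, $0\le i\le\ell$ and $\eps^2\le\tau\le1$. There is a randomized algorithm, which is not given $N$, such that the following holds for every response of level $i$ with $X=V$. With probability at least $1-\eps^3$, the algorithm stops after at most $\tau^{-2}\mathcal{W}$ operations and returns the response with an error at most $\tau$.
\end{theorem}

We run the inexact scheme up to level $k$ with the tolerances
\begin{align*}
 \delta_j:=\ell^{-c_0}(H/h_j)^2,\qquad\text{so that}\qquad h_j\delta_j\le H,\quad h_j^2\delta_j\le H^2\qquad(0\le j\le k).
\end{align*}
The operators $\tilde T_j$ are computed once and used for all loads. A \emph{sweep} consists of computing, for each $j\le k$, a number $\lp h_j^{-d}$ of responses of level $j$ with accuracy $\ell^{-C}\delta_j$, and of $\lp H^{-d}$ further operations. By Theorem~\ref{thm:response}, its work is
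\begin{align}\label{eq:sweep}
 \lp\mathcal{W}H^{-4}\sum_{j\le k}h_j^{4-d}\lesssim\mathcal{W}\eps^{-2}.
\end{align}
In the next two lemmas, we assume that all responses have the prescribed accuracy.

\begin{lemma}\label{lem:model}
One sweep yields $y_f\in V_k$ and a linear operator $\tilde S:L^2(\Omega)\to V_k$ with
\begin{align*}
 \|y_f-Sf\|+\|\tilde S-S\|_{L^2(\Omega)\to L^2(\Omega)}\lp H.
\end{align*}
The operator $\tilde S$ and its adjoint can be applied to a piecewise affine function on $\T_k$ in $\lp H^{-d}$ operations.
\end{lemma}
\begin{proof}
By \eqref{eq:err} and \eqref{eq:interp}, $\|\tilde\phi_k-G_iF\|\lp H$ for every load \eqref{eq:F} with $i\le k$. Splitting $f$ into multiples of local loads of level $0$, we obtain $y_f$. For $z\in\Nd_j$, put $F_z=h_j^{d/2-1}\psi_z$ if $j\ge1$, and $F_z=0$ if $j=0$. The resolvent identity gives
\begin{align*}
 S-G_k=\sum_{j<k}G_{j+1}(M_{j+1}-M_j)G_j=\sum_{j<k}\Big(\sum_{z\in\Nd_{j+1}}-\sum_{z\in\Nd_j}\Big)(G_jF_z,\cdot)\,G_{j+1}F_z,
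\end{align*}
and $G_k$ has norm $\lesssim H^2$. Each $F_z$ in the $j$-th term is a bounded combination of $O(1)$ loads \eqref{eq:F}, both for $i=j$ and for $i=j+1$. We define $\tilde S$ by replacing $G_jF_z$ and $G_{j+1}F_z$ by the results of the inexact scheme.

The exact functions have norm $\lesssim h_j$, and the errors are $\lp H$. Up to negligible tails, both are supported within distance $CRh_j$ of $z$, and these balls overlap $\lp1$ times. Thus, the $j$-th term changes by $\lp h_jH$ in the operator norm. For fixed $i$ and $l\ge i$, there are $\lesssim h_i^{-d}$ loads of level $i$, and each needs $\lp(h_i/h_l)^d$ entries with index $l$. Its result has $\lp(h_i/H)^d$ nonzero nodal values. This proves the statements about the work.
\end{proof}

For small $\lambda$, an $L^2$-error of size $H\simeq\sqrt\eps$ in the adjoint state would in general be too large. The following estimate is the central step of the proof.

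\begin{lemma}\label{lem:adjoint}
Let $\eta$ be piecewise constant on $\T_k$ with $|\eta|\lesssim1$, and let $p_\eta:=S(\eta-y_d)$. One sweep yields $\zeta\in V_k$ such that
\begin{align*}
 |(v-u,\zeta-p_\eta)|\lp H\big(E(v)^{1/2}+H+\|\eta-y\|\big)\qquad\forall\,v\in\Uad.
\end{align*}
\end{lemma}
\begin{proof}
We split $\eta-y_d$ into multiples of local loads of level $0$, apply the inexact scheme, and add the results to get $\zeta$. Then \eqref{eq:duhamel} represents $\zeta-I_kp_\eta$. Since $i=0$, we have $\beta_j=h_j^2$, and the errors of $\tilde\phi_0$ and $\tilde b_j$ contribute $\lp H^2$ in $L^2(\Omega)$. Now write $p_\eta=p+(p_\eta-p)$, where $\|\nabla(p_\eta-p)\|\lesssim\|\eta-y\|$. By \eqref{eq:interp} and Lemma~\ref{lem:inexact},
\begin{align*}
 \zeta-p_\eta=(I_kp-p)+\sum_{j<k}r_j+r,\qquad r_j:=\tilde P_{k,j+1}(\tilde T_j-T_j)I_jp,\qquad\|r\|\lp H^2+H\|\eta-y\|.
\end{align*}

Let $j\le k$ and $K\in\T_j$, and let $B=B_K$ be a ball around $K$ whose radius is a sufficiently large multiple of $Rh_j$. For every vertex $z$ of $\T_j$ in the concentric ball of half the radius,
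\begin{align}\label{eq:nodal}
 |(I_jp)(z)-p_B|\lesssim h_j^{-d}\|p-p_B\|_{L^1(B)}.
\end{align}
For an interior vertex, this follows from $(\psi_z,1)=1$. For $z\in\Gamma$, we have $(I_jp)(z)=0$, and $p$ vanishes on $B(z,h_j)\setminus\Omega$, which has measure $\gtrsim h_j^d$.

The restriction of $r_j$ to $K$ depends only on the nodal values of $(\tilde T_j-T_j)I_jp$ within distance $CRh_j$ of $K$. We set the other nodal values to zero, and use the $L^2$-stability of $\tilde P_{k,j+1}$, \eqref{eq:local} and \eqref{eq:nodal}. Up to a negligible term, this gives
\begin{align*}
 \|r_j\|_K\lp\delta_j|B|^{-1/2}\|p-p_B\|_{L^1(B)}.
\end{align*}
With $w=v-u$, Lemma~\ref{lem:osc} therefore yields
\begin{align*}
 |(w,r_j)|\le\sum_{K\in\T_j}\|w\|_K\|r_j\|_K\lp\delta_jh_j(\|\rho w\|+h_j)\le H\|\rho w\|+H^2.
\end{align*}
On $K\in\T_k$, estimate \eqref{eq:nodal} gives $|I_kp-p|\lesssim|p-p_B|+H^{-d}\|p-p_B\|_{L^1(B)}$. Hence, Lemma~\ref{lem:osc} also yields $|(w,I_kp-p)|\lp H\|\rho w\|+H^2$. We conclude with Lemma~\ref{lem:growth} and $\|w\|\lesssim1$.
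\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:reg}, there is a constant $C_\infty$ with $|y|\le C_\infty$. Let $U_H$ be the set of admissible controls that are piecewise constant on $\T_k$. We compute $y_f$ and $\tilde S$, start with $\eta=0$, and repeat the following defect correction $k+1$ times.
\begin{enumerate}
\item Compute $\zeta$ from $\eta$ by Lemma~\ref{lem:adjoint}.
\item Find $v\in U_H$ that minimizes, up to an error $H^2$ in the value,
\begin{align*}
 \tilde\J(v):=(v,\zeta)+\frac\lambda2\|v-u_d\|^2+\frac12\|y_f+\tilde Sv-\eta\|^2\qquad\text{over }U_H.
\end{align*}
\item Replace $\eta$ by $\eta^+$, the pointwise projection of $\Pi_k(y_f+\tilde Sv)$ onto $[-C_\infty,C_\infty]$.
\end{enumerate}

\emph{Convergence.} By \eqref{eq:expand}, $\J(v')$ differs from $(v',p_\eta)+\frac\lambda2\|v'-u_d\|^2+\frac12\|y(v')-\eta\|^2$ by a constant. Moreover, $\|y(v')-\eta\|\le(2E(v'))^{1/2}+\|\eta-y\|$. Lemmas~\ref{lem:model} and~\ref{lem:adjoint} thus imply
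\begin{align*}
 |\tilde\J(v')-\tilde\J(u)-E(v')|\lp H\big(E(v')^{1/2}+H+\|\eta-y\|\big)\qquad\forall\,v'\in\Uad.
\end{align*}
We apply this to $v$ and to $\Pi_ku$, and use $\tilde\J(v)\le\tilde\J(\Pi_ku)+H^2$, Proposition~\ref{prop:coarse} and Young's inequality. The result is
\begin{align}\label{eq:step}
 E(v)\lp H^2+H\|\eta-y\|.
\end{align}
Since $\|\eta^+-y\|\lp E(v)^{1/2}+H$, another use of Young's inequality gives
\begin{align*}
 \|\eta^+-y\|\le\tfrac12\|\eta-y\|+C\ell^CH.
\end{align*}
After $k$ steps, $\|\eta-y\|\lp H$. By \eqref{eq:step}, the last step produces $v$ and $\eta$ with $E(v)+\|y(v)-\eta\|^2\lp\eps$.

\emph{The two bounds.} Let $\Phi$ be the sum of the first three terms in \eqref{eq:expand}. It consists of $(S(f+v),\eta-y_d)$ and of the integral of a bounded function that we can evaluate. The former is a bounded combination of $O(1)$ responses of level $0$, which we compute with accuracy $\eps$. The latter is estimated with $C\ell\eps^{-2}$ uniform samples. By Hoeffding's inequality, its error is at most $\eps$ with probability at least $1-\eps^3$. We obtain $\tilde\Phi$ with $|\tilde\Phi-\Phi|\lesssim\eps$. For a suitable constant $C$, the numbers
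\begin{align*}
 \J^\ominus:=\tilde\Phi-C\ell^C\eps,\qquad\J^\oplus:=\tilde\Phi+C\ell^C\eps
\end{align*}
then satisfy $\J^\ominus\le\J(u)\le\J(v)\le\J^\oplus$.

\emph{Work and probability.} The functional $\tilde\J$ is convex. In $L^2(\Omega)$, its gradient has Lipschitz constant $\lesssim1$, and the box $U_H$ has diameter $\lesssim1$. After $n$ steps, the accelerated projected gradient method therefore has an error $\lesssim n^{-2}$ in the value \cite{BT}. Hence, step (2) takes $\lp H^{-1-d}\lesssim\eps^{-2}$ operations. There are $O(\ell)$ sweeps, each with the work \eqref{eq:sweep}. Altogether, $\lp\eps^{-3/2}$ responses are computed, each with fresh random numbers. For small $\eps$, the total failure probability is thus at most $\eps$. Powers of $\ell$ are absorbed in $\mathcal{W}$.
\end{proof}

\section{The Finite Element Discretization and its Sampling}\label{sec:sampling}

In this section, $X=V_L$ and $\Lambda=L$ with $L$ large. The bilinear form is integrated exactly, and $\nu$ need not be resolved by $\T_L$. The mesh is never stored. An element is described by its chain of ancestors, so that locating a point, finding neighbors, or looking up a stored number takes $\lp1$ operations. To \emph{estimate} a number with accuracy $\tau$ means to compute it with an error at most $\tau$ with probability at least $3/4$. The median of $O(n)$ independent repetitions then fails with probability at most $2^{-n}$.

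We start with a method that is efficient only for low accuracy.

\begin{lemma}\label{lem:base}
Every response can be estimated with accuracy $\tau\le1$ in $L^{C\log(2/\tau)}$ operations.
\end{lemma}
\begin{proof}
Consider $q_i(\chi,\chi')$. The multilevel norm equivalence \cite{Oswald} states that, for $w\in V_L$, $\|\nabla w\|^2$ is comparable to the infimum of $\sum_{l=0}^Lh_l^{-2}\|w_l\|^2$ over all decompositions $w=\sum_lw_l$ with $w_l\in V_l$. Merging the levels $l\le i$, and using $h_i^{-2}\|\sum_{l>i}w_l\|^2\lesssim\sum_{l>i}h_l^{-2}\|w_l\|^2$, we get the same equivalence for $\|w\|_{(i)}^2$ with the levels $i,\dots,L$.

For $z\in\Nd_l$, $i\le l\le L$, put $o_z=h_le_z$ and $o_z^*=h_l^{1-d}e_z$. By this equivalence, the $a_i$-self-adjoint BPX operator $\mathcal{B}w=\sum_za_i(w,o_z^*)o_z$ has its spectrum in an interval $[c,C]$. With $\alpha=1/C$, we have $G_i\chi'=\alpha\sum_{n\ge0}(1-\alpha\mathcal{B})^n\sum_z(\chi',o_z^*)o_z$. In coordinates,
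\begin{gather*}
 q_i(\chi,\chi')=\alpha\sum_{n\ge0}\mathbf{r}(\mathbf{I}-\alpha\mathbf{A})^n\mathbf{s},\\
 \mathbf{r}_z=h_i^{-d-1}(\chi,o_z),\qquad\mathbf{A}_{zz'}=(\nu\nabla o_z^*,\nabla o_{z'})+(M_io_z^*,o_{z'}),\qquad\mathbf{s}_z=h_i^{-1}(\chi',o_z^*).
\end{gather*}
The terms decay geometrically, so that only those with $n\lesssim\log(2/\tau)$ are needed.

We replace each integral by a one-point rule at a uniformly distributed point. The point is taken in the element carrying $\chi$ for $\mathbf{r}$, in $\supp o_z^*$ for $\mathbf{s}_z$ and for the first part of the row $z$ of $\mathbf{A}$, and in $\supp M_io_z^*$ for the second part. Here, $|\nabla o_z|\lesssim1$, $|o_z|\le h_i$, and $M_io_z^*$ is an explicit function of size $\lesssim h_i^{-1-d}$ on $O(1)$ elements of $\T_i$. At any point, only $O(L)$ functions $o_{z'}$ are nonzero. Thus, $\mathbf{r}$ and every row of $\mathbf{I}-\alpha\mathbf{A}$ have unbiased estimators with $O(L)$ nonzero components of size $O(1)$, and $\mathbf{s}_z$ has a bounded unbiased estimator.

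We expand the product from left to right, with independent samples throughout. This gives an unbiased estimator of the $n$-th term whose modulus and work are at most $L^{C(n+1)}$. Averaging and Chebyshev's inequality complete the proof.
\end{proof}

Energy densities may be strongly concentrated. We integrate them by pruning the tree of elements at random.

\begin{lemma}\label{lem:tree}
Let $\omega$ be a union of $n_\omega$ elements of $\T_i$, and let $\mathcal{K}$ be the set of elements $K\subset\omega$ of the levels $i,\dots,L$. Let $\xi(x)$, $x\in\omega$, be random variables with $|\xi(x)|\le Z(x)$, where $Z$ is piecewise constant on $\T_L$. Let $W:\mathcal{K}\to(0,\infty)$ satisfy $\int_KZ\,dx\le W(K)$. For every $s>0$, there is an unbiased estimator of $\int_\omega\mathbb{E}\xi\,dx$ with variance at most
\begin{align*}
 \frac{L+2}{s}\int_\omega\mathbb{E}|\xi|\,dx.
\end{align*}
The expected number of evaluations of $W$ and samples of $\xi$ is $\lesssim n_\omega+s\sum_{K\in\mathcal{K}}W(K)$.
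\end{lemma}
\begin{proof}
Let $\pi(K)$ be the minimum of $1$ and of the numbers $sW(K')$ with $K\subset K'\in\mathcal{K}$. Keep each element $K$ of level $i$ with probability $\pi(K)$. If $K'$ has been kept, keep each child $K$ independently with probability $\pi(K)/\pi(K')$. For each kept $K\in\T_L$, let $Y_K$ be the average of $\lceil sW(K)\rceil$ independent samples of $|K|\xi(x)$, with $x$ uniform in $K$. The sum of $Y_K/\pi(K)$ over these elements is unbiased, and the bound on the work follows from $\pi\le sW$.

Put $m(K)=\int_K\mathbb{E}|\xi|\,dx$. If $\pi(K)<1$, then $\pi(K)\ge s\int_KZ\,dx\ge s\,m(K)$. The selection indicators of two elements of $\T_L$, divided by their means, have covariance $1/\pi(K)-1$, where $K\in\mathcal{K}$ is the smallest element containing both. They are independent if there is no such element. The variance due to the selection is thus at most
\begin{align*}
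 \sum_{K\in\mathcal{K},\,\pi(K)<1}\frac{m(K)^2}{\pi(K)}\le\frac{L+1}{s}\,m(\omega).
\end{align*}
The remaining variance is $\sum_K\operatorname{Var}(Y_K)/\pi(K)$. Since $\operatorname{Var}(Y_K)\le m(K)\int_KZ\,dx/\lceil sW(K)\rceil$, each term is at most $m(K)/s$, both for $\pi(K)=1$ and for $\pi(K)<1$.
\end{proof}

Suitable weights are provided by the scheme itself. Consider two inexact schemes $\tilde\phi_j$, $\tilde\phi'_j$ for the same load \eqref{eq:F}, with constant tolerances $\delta$ and $\delta'\le2\delta$. They may coincide. Let $\omega$ be a union of $\lp1$ elements of $\T_i$ that contains the supports of $F$, of $M_i\tilde\phi_i$ and of all iterates. For $K\in\T_j$, let $K^*$ be the union of the elements of $\T_j$ meeting a ball around $K$ whose radius is a sufficiently large multiple of $Rh_j$, and put
\begin{align*}
 W(K):=\delta^{-2}\|\nabla(\tilde\phi_j-\tilde\phi'_j)\|_{K^*}^2+\|\nabla\tilde\phi'_j\|_{K^*}^2+(h_j/h_i)^d.
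\end{align*}
By locality, the evaluation of $W(K)$, or of $\tilde\phi_L$ on one element, involves $\lp1$ vertices per level. Hence, it needs only $\lp1$ entries and operations.

\begin{lemma}\label{lem:weights}
We have $\sum_{K\in\mathcal{K}}W(K)\lp1$, and, for all $K\in\mathcal{K}$,
\begin{align*}
 \delta^{-2}\|\nabla(\tilde\phi_L-\tilde\phi'_L)\|_K^2+\|\nabla\tilde\phi'_L\|_K^2\lp W(K).
\end{align*}
\end{lemma}
\begin{proof}
The first estimate follows from \eqref{eq:err}. Let $K\in\T_j$. On $K$, the final iterates depend only on the nodal values of $\tilde\phi_j,\tilde\phi'_j$ and of $\tilde b_l,\tilde b'_l$, $l\ge j$, in a ball $B$ of radius $CRh_j$ around $K$. Set all other nodal values to zero. If $\dist(B,\Gamma)>Rh_j$, subtract in addition from the nodal values of $\tilde\phi_j$ and $\tilde\phi'_j$ in $B$ their respective values at a fixed vertex of $K$. By \eqref{eq:inexact}, the gradients of the final iterates on $K$ do not change.

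The modified starting values $w,w'$ satisfy $\delta^{-2}\|\nabla(w-w')\|^2+\|\nabla w'\|^2\lp W(K)$. This follows from \eqref{eq:oscinv}, where, for $B$ close to $\Gamma$, we use the zero boundary values. By \eqref{eq:sources} and \eqref{eq:tol}, the same expression for the modified $\tilde b_l,\tilde b'_l$ is $\lp h_j^d(\beta_l/h_l)^2\le(h_j/h_i)^d$. The stability in Lemma~\ref{lem:inexact} now bounds the gradients of all modified iterates $w'_l$ of the second scheme by $\lp W(K)^{1/2}$. The differences satisfy
\begin{align*}
 w_{l+1}-w'_{l+1}=\tilde T_l(w_l-w'_l)+(\tilde T_l-\tilde T'_l)w'_l+\tilde b_l-\tilde b'_l.
\end{align*}
By stability and \eqref{eq:pert}, their gradients have norm $\lp\delta\,W(K)^{1/2}$.
\end{proof}

Since the error of the energy is quadratic, we can now raise the accuracy recursively.

\begin{proposition}\label{prop:discrete}
Let $X=V_L$ and $2^{-L}\le\tau\le1$. Every response can be estimated with accuracy $\tau$ in $\tau^{-2}\exp(C\log^2L)$ operations.
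\end{proposition}
\begin{proof}
We prove the following claim, with a large constant $c_1$. \emph{Let $2^{-L}\le\tau\le L^{-c_1}$ and $U\ge1$. If all responses can be estimated with any accuracy $\delta\in[\tau^{3/4},1]$ in $U\delta^{-2}$ operations, then they can be estimated with accuracy $\tau$ in $L^CU\tau^{-2}$ operations.} Lemma~\ref{lem:base} covers the accuracies down to $L^{-c_1}$ with $U=\exp(C\log^2L)$. After $O(\log L)$ applications of the claim, we reach $2^{-L}$, and the proposition follows.

By polarization, it suffices to estimate $(F,\phi)$ for a load \eqref{eq:F}. Let $\delta^{(n)}=2^{-n}L^{-c_0}$, and let $n_*\lesssim L$ be the first index with $\delta^{(n_*)}\le L^{-c_2}\sqrt\tau$, where $c_2$ is a large constant. For $0\le n\le n_*$, let $w_n$ be the final iterate $\tilde\phi_L$ of an inexact scheme with the constant tolerance $\delta^{(n)}$. Since $\phi_L=\phi$, estimate \eqref{eq:err} gives $\|w_n-\phi\|_{(i)}\lp\delta^{(n)}$.

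The functions $w_n$ are not computed. We compute the starting values $\tilde\phi_i$. Every other entry is computed when it is first needed, and is then stored. This is equivalent to drawing all entries in advance. If $c_1$ is large, the responses required for them have accuracy at least $\tau^{3/4}$, and an evaluation of their loads takes $\lp1$ operations. There are at most $2^{CL}$ entries. Using medians, we thus achieve \eqref{eq:tol} for all of them with probability $0.99$, with work $\lp U(\delta^{(n)})^{-2}$ for each entry used. We condition on the entries and assume that \eqref{eq:tol} holds.

Let $\tilde\phi_i$ be the starting value for $n=n_*$, let $\tilde g=F-M_i\tilde\phi_i$, and put $\mathcal{E}(w)=2(\tilde g,w)-a(w,w)$. For $w\in V_L$, we have the identity
\begin{align*}
 (F,\phi)-\mathcal{E}(w)-(M_i\tilde\phi_i,\tilde\phi_i)=a_i(\phi-w,\phi-w)-(M_i(w-\tilde\phi_i),w-\tilde\phi_i).
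\end{align*}
For $w=w_{n_*}$, both terms on the right are $\lp(\delta^{(n_*)})^2$, and hence at most $\tau/4$ if $c_2$ is large. The number $(M_i\tilde\phi_i,\tilde\phi_i)$ is explicit. It remains to estimate
\begin{align*}
 \mathcal{E}(w_{n_*})=\mathcal{E}(w_0)+\sum_{n=1}^{n_*}\Big(2(\tilde g,w_n-w_{n-1})-\big(\nu\nabla(w_n-w_{n-1}),\nabla(w_n+w_{n-1})\big)\Big).
\end{align*}
Fix $n\ge1$ and let $\delta=\delta^{(n)}$. We estimate the first integral with $s$ uniform samples in $\omega$. The variance is at most $|\omega|\,\|\tilde g\|_{L^\infty(\Omega)}^2\|w_n-w_{n-1}\|^2/s\lp\delta^2/s$. By Lemma~\ref{lem:weights}, the second integrand, divided by $L^C\delta$, satisfies the assumptions of Lemma~\ref{lem:tree}. This gives again a variance $\lp\delta^2/s$, with $\lp1+s$ entries used in expectation. The term $\mathcal{E}(w_0)$ is treated in the same way with two coinciding schemes, since $1\lp\delta^{(0)}$.

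We choose $s=\lceil L^C\delta^2/\tau^2\rceil$. Then $s\lp\delta^2/\tau^2$, and the expected work for each term is $\lp sU\delta^{-2}\lp U\tau^{-2}$. For large $C$, the total sampling error is at most $\tau/2$ with probability $0.99$. Finally, we abort the computation if the work exceeds $100$ times the bound for its expectation. This proves the claim.
\end{proof}

\section{A Posteriori Choice of the Resolution}\label{sec:apost}

It remains to find a level $L$ on which the finite element response is close to the exact one. Let $i\le\ell$ and $\eps^3\le\tau\le c$. For a load \eqref{eq:F}, let $\phi\in V$ and $\phi^L\in V_L$ denote $G_iF$ for $X=V$ and $X=V_L$, respectively. Then
\begin{align}\label{eq:galerkin}
 (F,\phi)-(F,\phi^L)=a_i(\phi-\phi^L,\phi-\phi^L).
\end{align}
If $K_n(x)$ denotes the element of $\T_n$ containing $x$, our error indicator is the seminorm
\begin{align*}
 \mathcal{M}_n(w):=\Big(\int_\Omega\frac{|\nabla w(x)|^2}{|K_n(x)|}\int_{K_n(x)}|\nu(x)-\nu(x')|^2\,dx'\,dx\Big)^{1/2}.
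\end{align*}
It satisfies $\|(\nu-\Pi_n\nu)\nabla w\|\le\mathcal{M}_n(w)\lesssim\|\nabla w\|$.

\begin{lemma}\label{lem:apost}
Let $n\ge\ell$ and $L=C_Ln\ell$ with a sufficiently large integer constant $C_L$. Then
\begin{align*}
 \|\phi-\phi^L\|_{(i)}\lesssim\mathcal{M}_n(\phi^L)+\tau.
\end{align*}
If $\kappa$ is large enough and $n\ge n_\nu$, then $\mathcal{M}_n(\phi^L)\lesssim\tau$.
\end{lemma}
\begin{proof}
We mark by a hat the objects belonging to the coefficient $\hat\nu=\Pi_n\nu$, and first show that
\begin{align}\label{eq:apriori}
 \|\hat\phi-\hat\phi^L\|_{(i)}\le\tau.
\end{align}
We have $-\operatorname{div}(\hat\nu\nabla\hat\phi)=\hat g$ with $\|\hat g\|\lesssim h_i^{-1}$. The iteration
\begin{align*}
 w_0=0,\qquad-\Delta w_{m+1}=\hat g/\nup-\operatorname{div}\big((1-\hat\nu/\nup)\nabla w_m\big),\qquad w_{m+1}\in V,
\end{align*}
converges to $\hat\phi$ in $V$ with the factor $1-\nlo/\nup$. On a Lipschitz domain, the inverse Dirichlet Laplacian maps $H^{-3/4}(\Omega)$ boundedly into $H^{5/4}(\Omega)$, see \cite{JK}. Characteristic functions of half-spaces, and hence of simplices, are uniformly bounded multipliers on $H^{1/4}$. Multiplication by $\hat\nu$ therefore has norm $\lesssim2^{dn}$ on this space, and $\|w_m\|_{H^{5/4}(\Omega)}\le2^{Cnm}\|\hat g\|$. By C\'ea's lemma,
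\begin{align*}
 \|\hat\phi-\hat\phi^L\|_{(i)}\lesssim h_i^{-2}\big(2^{-cm}+h_L^{1/4}2^{Cnm}\big).
\end{align*}
Taking $m$ to be a large multiple of $\ell$, and then $C_L$ large, we obtain \eqref{eq:apriori}.

For $w\in V_L$, we have $\hat a_i(\hat\phi^L-\phi^L,w)=((\nu-\hat\nu)\nabla\phi^L,\nabla w)$. With \eqref{eq:apriori}, this gives $\|\hat\phi-\phi^L\|_{(i)}\lesssim\mathcal{M}_n(\phi^L)+\tau$. The first assertion now follows from
\begin{align*}
 a_i(\phi-\phi^L,w)=\hat a_i(\hat\phi-\phi^L,w)+((\hat\nu-\nu)\nabla\phi^L,\nabla w)\qquad\forall\,w\in V.
\end{align*}

Similarly, $\|\phi-\hat\phi\|_{(i)}\lesssim\mathcal{M}_n(\phi)$. C\'ea's lemma and \eqref{eq:apriori} give $\|\phi-\phi^L\|_{(i)}\lesssim\mathcal{M}_n(\phi)+\tau$, and hence $\mathcal{M}_n(\phi^L)\lesssim\mathcal{M}_n(\phi)+\tau$. Since $\phi=Sg$ with $\|g\|\lesssim h_i^{-1}$, H\"older's inequality and \eqref{eq:reg} yield
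\begin{align*}
 \mathcal{M}_n(\phi)^2\lesssim h_i^{-2}\|\nu-\Pi_n\nu\|_{L^1(\Omega)}^{\vartheta/(2+\vartheta)}.
\end{align*}
For $n\ge n_\nu$, the last norm is at most $2\eps^\kappa$, which proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
By polarization, it suffices to compute $(F,\phi)$ with an error $\lesssim\tau$ for $\eps^3\le\tau\le c$. Given $n$, we take $\Lambda=L=C_Ln\ell$ and perform the following test.

As in the proof of Proposition~\ref{prop:discrete}, we represent implicitly the final iterate $w\in V_L$ of an inexact scheme, now with tolerance $L^{-C}\sqrt\tau$. With probability $0.99$, all entries satisfy \eqref{eq:tol}, and then $|\mathcal{M}_n(w)-\mathcal{M}_n(\phi^L)|\le\sqrt\tau/2$. By Proposition~\ref{prop:discrete}, each entry takes $\tau^{-1}\exp(C\log^2L)$ operations. We apply Lemmas~\ref{lem:tree} and~\ref{lem:weights} to
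\begin{align*}
 \xi(x)=L^{-C}|\nabla w(x)|^2|\nu(x)-\nu(x')|^2,\qquad x'\text{ uniform in }K_n(x).
\end{align*}
Since $\xi\ge0$, a value $s\lp\tau^{-1}$ gives an unbiased estimator $Y$ of $\mathcal{M}_n(w)^2$ with variance at most $\tau\mathcal{M}_n(w)^2/16$. We accept $n$ if $Y\le2\tau$. With the same rule for aborting as before, the test takes $\tau^{-2}\exp(C\log^2L)$ operations. By Chebyshev's inequality, it accepts with probability at least $3/4$ if $\mathcal{M}_n(\phi^L)\le\sqrt\tau/2$. It rejects with probability at least $3/4$ if $\mathcal{M}_n(\phi^L)\ge3\sqrt\tau$.

We test $n=2^t\ell$ for $t=0,1,\dots$, until a value is accepted. A majority vote over $O(t+\ell)$ repetitions reduces the failure probability of the $t$-th test to $2^{-t}\eps^4$. Suppose that no test fails. By Lemma~\ref{lem:apost}, some $n\le2\max\{\ell,n_\nu\}$ is accepted, and for this $n$ the difference \eqref{eq:galerkin} is $\lesssim\tau$. We then estimate $(F,\phi^L)$ by Proposition~\ref{prop:discrete}, with failure probability $\eps^4$. All levels used satisfy $L\lesssim(\ell+n_\nu)^2\lesssim\log^2(N/\eps)$, which gives the asserted work.
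\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Lower Bounds for the Work}\label{sec:lower}

The following bounds concern the worst-case number of evaluations of $\nu$, at points that may be chosen adaptively. All other data are constant.

\begin{theorem}\label{thm:lower}
Let $\nlo<\nup$, $0\le\lambda\le D$, $u_a=u_d=0$ and $u_b=f=1$, and let $\eps$ be sufficiently small. In \emph{(i)} and \emph{(ii)}, the task is to compute $\J(u)$ with an error at most $\eps$, for $y_d=0$ and for $y_d=-1$, and for all $\nlo\le\nu\le\nup$ that are piecewise constant on $\T_n$.
\begin{itemize}
\item[(i)] There is an $n$ with $\#\T_n\le\eps^{-C}$ for which every randomized algorithm with success probability $3/4$ needs $\gtrsim\eps^{-2}$ evaluations.
\item[(ii)] For every $n$, every deterministic algorithm needs $\gtrsim\#\T_n$ evaluations.
\item[(iii)] Every randomized algorithm that, for all measurable $\nlo\le\nu\le\nup$, computes $S1$ with an $L^1$-error at most $\eps$ with probability $3/4$ needs $\gtrsim\eps^{-d}$ evaluations.
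\end{itemize}
\end{theorem}
\begin{proof}
By the maximum principle, $S(S1-y_d)\ge0$, so that $u=0$ is optimal for both targets. The two optimal costs differ by $\gamma(\nu)+|\Omega|/2$, where
\begin{align*}
 \gamma(\nu):=(1,S1)=\max_{w\in V}\big(2(1,w)-a(w,w)\big).
\end{align*}
In (i) and (ii), we may therefore consider the computation of $\gamma(\nu)$ with an error $2\eps$.

(i) Let $\nu^\pm$ differ only on $K\in\T_n$, where $\nu^-=\nlo$ and $\nu^+=\nup$, and let $y^\pm$ be the corresponding functions $S1$. The variational formula gives
\begin{align*}
 (\nup-\nlo)\|\nabla y^+\|_K^2\le\gamma(\nu^-)-\gamma(\nu^+)\le(\nup-\nlo)\|\nabla y^-\|_K^2.
\end{align*}
Since $\|\nabla(y^+-y^-)\|\lesssim\|\nabla y^+\|_K$, the three quantities are comparable. Now let $\nu$ equal $\nup$ with probability $\theta$ and $\nlo$ otherwise, independently on each element. Differentiation gives $-\frac{d}{d\theta}\mathbb{E}\gamma\gtrsim\mathbb{E}\|\nabla S1\|^2\gtrsim1$. The Efron--Stein inequality and \eqref{eq:reg} give
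\begin{align*}
 \operatorname{Var}\gamma\lesssim\mathbb{E}\sum_{K\in\T_n}\|\nabla S1\|_K^4\lesssim h_n^{d\vartheta/(2+\vartheta)}.
\end{align*}
This is at most $\eps^2/100$ for some $n\lesssim\log(1/\eps)$. A bounded number of runs of the algorithm then distinguishes $\theta=1/2$ from $\theta=1/2+C\eps$ with probability $2/3$. Each evaluation reveals at most one new Bernoulli variable, and the two laws of this variable have relative entropy $\lesssim\eps^2$. By Pinsker's inequality, $\gtrsim\eps^{-2}$ evaluations are needed.

(ii) Run the algorithm for $\nu\equiv\nlo$, and let $A$ be the union of the elements it inspects. The coefficient $\nu'$ that equals $\nlo$ on $A$ and $\nup$ elsewhere gives the same output. Let $w\in V$ solve $-\Delta w=1$. Then $\gamma(\nlo)=\|\nabla w\|^2/\nlo$, whereas the complementary energy principle gives $\gamma(\nu')\le\|\nabla w\|^2/\nup+\|\nabla w\|_A^2/\nlo$. For small $\eps$, this forces $|A|\gtrsim1$.

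(iii) Let $y_0=w/\nlo$, and choose a closed cube in $\Omega$ on which $\partial_1y_0\ge c$. Divide it into cubes $Q$ of side length $h$, and let $Q'$ be the half of $Q$ with the smaller first coordinate. Put $\nu=\nlo(1+t\xi_Q)$ on $Q'$ and $\nu=\nlo$ elsewhere, with independent fair bits $\xi_Q\in\{0,1\}$ and a small constant $t>0$. Take $\varphi_Q\in C_c^\infty(Q)$ with $|\nabla\varphi_Q|\lesssim1$, $|\Delta\varphi_Q|\lesssim h^{-1}$ and $\int_{Q'}\nabla\varphi_Q\,dx=(|Q|,0,\dots,0)$. The equation for $S1$ gives
\begin{align*}
 (S1,\Delta\varphi_Q)+(1,\varphi_Q)/\nlo=t\,\xi_Q\int_{Q'}\nabla S1\cdot\nabla\varphi_Q\,dx.
\end{align*}
Since $\|\nabla(S1-y_0)\|\lesssim t$, the last integral is at least $c|Q|/2$ for $99\%$ of the cubes if $t$ and $h$ are small. An $L^1$-error $\eps$ in $S1$ changes the left-hand side by more than $ct|Q|/5$ only for a fraction $\lesssim\eps/(th)$ of the cubes. If $h$ is a large multiple of $\eps/t$, the output thus determines $98\%$ of the $\simeq\eps^{-d}$ bits. This cannot happen with probability $3/4$ if fewer than half of them are read.
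\end{proof}

\section{Conclusions}\label{sec:concl}

Under assumption (A), the optimal cost of a box-constrained elliptic control problem on a Lipschitz polyhedron in two or three dimensions can be enclosed within $\eps$, with high probability, in $\eps^{-2}\exp(C(\log\log(N/\eps))^2)$ operations. The same computation gives an $\eps$-optimal control. It includes $\lambda=0$ with arbitrary singular sets, and it requires no knowledge of the scales of the coefficient. By Theorem~\ref{thm:lower}, the exponent $2$ cannot be lowered and randomization is necessary. In three dimensions, the result cannot be obtained from a general solver for the state equation with accuracy $\eps$.

The result is one of complexity theory, and we report no numerical tests. The constants depend on the domain and on the bounds $\nlo$, $\nup$ and $D$. They enter the algorithm as parameters, and we have not made them explicit. We do not claim that the factor depending on $N$ is optimal, and control bounds that vary on fine scales are not covered.

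\end{document}
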